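\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\vc}{\bm{c}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vz}{\bm{z}}
\newcommand{\kl}{\mathbb{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{Worst-Case Distribution Approximation\\ for General $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive distribution $\vt$ on $n$ points is to be replaced by an $M$-type distribution $\vp$ with entries of at least $b/M$, where $b\ge0$ is an integer and $M>nb$. For $b=1$, Geiger and B\"ocherer bounded the smallest achievable $\kl(\vt\Vert\vp)$ in terms of $n/M$ and a normalizing constant $\nu$ of the target. Here, the worst-case error for given $n$, $M$, $b$, and $\nu$ is determined exactly for every $f$-divergence (with $f(0)$ finite if $b=0$). The same two one-parameter families of targets are shown to be extremal for all $f$. Three consequences are derived: a bound that is linear in the number of mass points and has the best constant for each $f$, closed-form bounds for R\'enyi divergences of all finite positive orders, and an explicit formula for the worst-case value of $\min_{\vp}\kl(\vp\Vert\vt)$ for $b=0$.
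\end{abstract}

\section{Introduction}
Let $\vt=(t_1,\dots,t_n)$ be a \emph{target distribution} with $n\ge2$ positive entries. A device that stores probabilities as integer counts must work with an \emph{$M$-type distribution} $\vp=\vc/M$ instead, where the counts $c_i$ are non-negative integers that sum to $M$. We ask how large the resulting error can be when the counts are chosen optimally.

How the error should be measured depends on the application. An entropy coder pays the informational divergence $\kl(\vt\Vert\vp)$, whereas distribution synthesis calls for $\kl(\vp\Vert\vt)$ or the variational distance $\Vert\vp-\vt\Vert_1$~\cite{BG}. All three are \emph{$f$-divergences}
\begin{equation}
 \kl_f(\vp\Vert\vt):=\sum_{i=1}^n t_i f\!\left(\frac{p_i}{t_i}\right)
\end{equation}
where $f\colon(0,\infty)\to\mathbb{R}$ is convex, $f(1)=0$, and $f(0):=f(0+)$. They correspond to $f(u)=-\log u$, $u\log u$, and $|u-1|$, respectively. Logarithms are natural.

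Geiger and B\"ocherer~\cite{GB} showed that one greedy algorithm minimizes each of these three costs. For the first one they proved~\cite[Prop.~2]{GB}
\begin{equation}\label{eq:GB}
 \min_{\vp}\kl(\vt\Vert\vp)\le\log\nu+\frac{\log2}{2}\,\eta,\quad \eta:=1-\nu\Big(1-\frac nM\Big)
\end{equation}
where $\nu$ solves $\sum_i\max\{t_i/\nu,1/M\}=1$. Szewczyk~\cite[Thm.~2]{Sz} later found that the supremum of the left-hand side over all targets is $\log\frac{M}{M-n+1}$; see also Luo, Gabrys, and Farnoud~\cite[Thm.~16]{LGF}. This value is approached at the corners of the simplex, so it settles~\eqref{eq:GB} only at the upper end of the range of $\nu$.

The other costs have been treated separately. Reznik~\cite{Rez} computed the covering radius of the type lattice in variational distance. For $n\le M$, the optimal $\kl(\vp\Vert\vt)$ is less than $\log(1+n/(2M^2\min_it_i))$~\cite[Prop.~4]{BG}, and averaging over empirical distributions gives the bound $\log(1+(n-1)/M)$, cf.~\cite{Pan}. The apportionment literature identifies the \emph{minimizers} for many $f$-divergences~\cite{LP,Ich}. We are not aware of a worst-case analysis that covers the whole class.

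This paper provides one. In Sec.~\ref{sec:worst}, we determine the exact worst case for given $n$, $M$, and $\nu$, for a general $f$-divergence and a uniform pre-allocation of counts. In Sec.~\ref{sec:bounds}, we give bounds in closed form. They show that the best constant in~\eqref{eq:GB} is about $0.0886$, that the right-hand side of~\eqref{eq:GB} bounds even the R\'enyi divergence of order three, and that the optimal $\kl(\vp\Vert\vt)$ never exceeds $n/(eM)$. We take from~\cite{GB} the idea of first splitting off the small entries of the target, and we use the standard duality for separable convex allocation~\cite{GP}. The main new tool is an exchange inequality, Lemma~\ref{lem:exchange}, whose proof is a data-processing argument in the spirit of Blackwell~\cite{Bla}.

\section{Worst-Case Targets}\label{sec:worst}
We pre-allocate $b\ge0$ counts to every index and assume throughout that $R:=M-nb\ge1$ counts remain. The optimal error is
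\begin{equation}
 \Delta_f(\vt):=\min\{\kl_f(\vp\Vert\vt)\colon \vp\text{ is $M$-type},\ p_i\ge b/M\}.
\end{equation}
The choice $b=0$ imposes no constraint and permits $M<n$. In this case we assume $f(0)<\infty$; if $f(0)=\infty$, a finite cost requires positive counts, and one takes $b=1$.

Let $\nu=\nu(\vt)$ be the unique number for which
\begin{equation}
 t_i^*:=\max\{t_i/\nu,\ b/M\}
\end{equation}
is a distribution. For $b=1$, this is the parameter in~\eqref{eq:GB}. Put $N:=M/\nu$ and $\KK:=\{i\colon Nt_i<b\}$. Then
\begin{equation}\label{eq:balance}
 \sum_i(Nt_i-b)^+=R,\qquad \sum_{i\in\KK}(b-Nt_i)=M-N.
\end{equation}
Hence $\nu=1$ if and only if all $t_i\ge b/M$, which always holds for $b=0$. For $b\ge1$ we have $1\le\nu<M/(M-(n-1)b)$. We call these values of $\nu$ \emph{admissible}.

The cost of assigning $c$ counts to an entry $y=Nt_i$ is described by
\begin{equation}
 d(y,c):=y\,h(c/y),\qquad h(u):=f(u/\nu)-f(1/\nu).
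\end{equation}
We set $d(0,c):=c\,h'(\infty)$, where $h'(\infty):=\lim_{u\to\infty}h(u)/u$ and $0\cdot\infty:=0$.

Two families of vectors with $m$ entries and sum $mb+R$ play a special role. The \emph{flat} vectors have $q$ entries equal to $b+R/q$, where $R\le q\le m$, and all other entries equal to $b$. Rounding $R$ entries up and the others down costs $U_q:=q\,\phi(b+R/q)$, where
\begin{equation}
 \phi(x):=(b+1-x)\,d(x,b)+(x-b)\,d(x,b+1).
\end{equation}
The \emph{peaked} vectors are $(x,\dots,x,w)$ with
\begin{equation}\label{eq:xrange}
 b\le x\le b+\min\{1,R/m\}
\end{equation}
and $w=b+R-(m-1)(x-b)$. Rounding $j$ of the entries $x$ up, where $0\le j\le\min\{m-1,R\}$, costs
\begin{multline}
 V(x,j):=j\,d(x,b+1)+(m-1-j)\,d(x,b)\\+d(w,b+R-j).
\end{multline}
With $q$, $x$, and $j$ in these ranges, define
\begin{equation}\label{eq:E}
 E_m:=\max\Big\{\max_q U_q,\ \max_x\min_j V(x,j)\Big\}.
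\end{equation}
The first term is absent if $R>m$.

\begin{proposition}[Exact Worst Case]\label{prop:main}
Let $M>nb$, let $\nu$ be admissible, and let $f(0)<\infty$ if $b=0$. For $\nu=1$, put $r:=0$ and $B:=0$. For $\nu>1$, put
\begin{gather*}
 r:=\lfloor (M-N)/b\rfloor+1,\qquad \theta:=rb-(M-N),\\
 B:=(r-1)\,d(0,b)+d(\theta,b).
\end{gather*}
Then, with both sides possibly infinite,
\begin{equation}\label{eq:main}
 \sup_{\vt\colon\nu(\vt)=\nu}\Delta_f(\vt)=f\Big(\frac1\nu\Big)+\frac{\nu}{M}\big(B+E_{n-r}\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus, for every cost, a non-concave maximization over the simplex reduces to a search over one scalar. The supremum is approached as $N\vt$ tends to a flat or peaked vector, supplemented for $\nu>1$ by one entry $\theta$ and $r-1$ zeros. The function $f$ only decides which member of the two families is the worst.

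\begin{example}
For $f=-\log$ and $b=1$, we have $f(1/\nu)=\log\nu$ and $B=\theta\log\theta$, and~\eqref{eq:main} is the smallest function of $(n,M,\nu)$ that can replace the right-hand side of~\eqref{eq:GB}. As $\nu$ approaches its upper limit, $r=n-1$ and $\theta\to0$. Since $E_1=0$, we obtain the value $\log\frac{M}{M-n+1}$ of~\cite{Sz,LGF}.
\end{example}

\begin{example}
Neither family can be dropped. If $R>m$, there are no flat vectors. On the other hand, let $f(u)=(3/4-u)^+$, $b=\nu=R=1$, and $n\ge3$. Then $V(x,0)=0$ for every peaked vector, while $U_2=1/8$.
\end{example}

\begin{remark}\label{rem:inactive}
For $\nu=1$, removing the constraint $p_i\ge b/M$ does not change $\Delta_f(\vt)$; see the end of Appendix~\ref{app:main}. Hence $E_n/M$ is also the exact worst case of unconstrained $M$-type approximation over the targets with $\min_it_i\ge b/M$.
\end{remark}

\section{Approximation Error: Bounds in Closed Form}\label{sec:bounds}
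We keep the assumptions of Sec.~\ref{sec:worst}. Our first bound has the shape of~\eqref{eq:GB}, with one term for the passage from $\vt$ to $\vt^*$ and one for rounding.

\begin{proposition}[Best Linear Bound]\label{prop:linear}
With $C:=\sup_{b<x\le b+1}\phi(x)$, every target satisfies
\begin{equation}\label{eq:linear}
 0\le\Delta_f(\vt)-\kl_f(\vt^*\Vert\vt)\le C\,\frac{\nu\,(n-|\KK|)}{M}.
\end{equation}
For given $f$, $b$, and $\nu\ge1$ (with $\nu=1$ if $b=0$), no smaller constant is valid for all $n$, $M$, and $\vt$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{table}[t]
\caption{Best Constants in $\Delta_f(\vt)\le Cn/M$ for $\min_it_i\ge b/M$.}
\label{tab:C}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
Cost & $f(u)$ & $b$ & $C$\\\hline
$\Vert\vp-\vt\Vert_1$ & $|u-1|$ & $0$ & $1/2$\\
$\kl(\vp\Vert\vt)$ & $u\log u$ & $0$ & $1/e$\\
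$\sum_i(\sqrt{p_i}-\sqrt{t_i})^2$ & $(\sqrt u-1)^2$ & $0$ & $8/27$\\
$\chi^2(\vp\Vert\vt)$ & $(u-1)^2$ & $0$ & $1$\\
$\kl(\vt\Vert\vp)$ & $-\log u$ & $1$ & $\approx0.0886$\\
$\chi^2(\vt\Vert\vp)$ & $(u-1)^2/u$ & $1$ & $1/\sqrt{27}$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:C} lists some values; its first row is known~\cite{Rez,BG}. For $f=-\log$ and $b=1$, we have $\kl(\vt\Vert\vt^*)\le\log\nu$ because $t_i\le\nu t_i^*$. Also, $\nu(n-|\KK|)/M\le\eta$, because $\eta=(N-R)/N$ and $N\ge R+n-|\KK|$. The factor $\frac{\log2}{2}\approx0.3466$ in~\eqref{eq:GB} can therefore be replaced by
\[
 \max_{1\le x\le2}\ x\big(\log x-(x-1)\log2\big)\approx0.0886
\]
and, as the case $\nu=1$ shows, by nothing smaller.

For R\'enyi divergences we can also capture the dependence on $n/M$. For real $\alpha$, let
\begin{align}
 f_\alpha(u)&:=\frac{u^{1-\alpha}-\alpha+(\alpha-1)u}{\alpha(\alpha-1)}\\
 D_\alpha(\vt\Vert\vp)&:=\frac1{\alpha-1}\log\sum_it_i^\alpha p_i^{1-\alpha}\\
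 G_\alpha(\vt,\vp)&:=\frac{1-e^{-D_\alpha(\vt\Vert\vp)}}{\alpha}.
\end{align}
Here and below, the cases $\alpha\in\{0,1\}$ are understood as limits. Thus $G_0=\kl(\vp\Vert\vt)$ and $G_1=1-e^{-\kl(\vt\Vert\vp)}$. For $\alpha<1$, $G_\alpha$ is an increasing function of $D_{1-\alpha}(\vp\Vert\vt)$, so both orders of the arguments are covered. For all $\alpha$, $G_\alpha$ is an increasing function of $\kl_{f_\alpha}(\vp\Vert\vt)$, so Proposition~\ref{prop:main} applies to it.

Let $d_\alpha(y,c):=yf_\alpha(c/y)$. For integers $k\ge b$, define
\begin{equation}
 \ell_k:=\Big(\int_k^{k+1}v^{-\alpha}\,dv\Big)^{-1/\alpha},\qquad\sigma_k:=d_\alpha(\ell_k,k).
\end{equation}
The means $\ell_k\in(k,k+1)$ are the known rounding thresholds of the optimal approximation~\cite{LP,Ich}.

\begin{proposition}[R\'enyi Divergences]\label{prop:renyi}
\leavevmode
\begin{enumerate}
\item Let $\alpha\in\mathbb{R}$, with $\alpha<1$ if $b=0$. Every target with $\min_it_i\ge b/M$ satisfies
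\begin{equation}\label{eq:G}
 \min_{\vp}G_\alpha(\vt,\vp)\le\sigma_b\,\frac nM.
\end{equation}
If $M\ge(b+1)n$, the left-hand side is at least $\sigma_b(n-1)/M$ for some such target.
\item Let $\alpha>0$, $b=1$, and $\gamma_\alpha:=\alpha\sigma_1$. Then $\gamma_\alpha<1$, and every target satisfies
\begin{equation}\label{eq:renyi}
 \min_{\vp}D_\alpha(\vt\Vert\vp)\le\log\nu-\log(1-\gamma_\alpha\eta).
\end{equation}
If $M\to\infty$ with $\nu$ and $n/M\le1/2$ fixed and $\eta>0$, the supremum of the left-hand side over the targets with parameter $\nu$ converges to the right-hand side.
\end{enumerate}
The minima are over $M$-type distributions with $p_i\ge b/M$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:renyi}.
\end{proof}

The number $\gamma_1=1-\log_2e+\log_2\log_2e\approx0.0861$ is the constant in Gallager's bound on the redundancy of Huffman codes~\cite{Gal}. Further values are $\gamma_2=(\sqrt2-1)^2$ and $\gamma_3\approx0.253$. By convexity, $-\log(1-\gamma_3\eta)\le0.3\,\eta$ for $0\le\eta\le1$. For $\alpha=3$, therefore,~\eqref{eq:renyi} bounds a larger divergence than~\eqref{eq:GB} by a smaller quantity. For $\alpha=1/2$ and $b=0$,~\eqref{eq:G} says that every target has an $M$-type approximation with $(\sum_i\sqrt{t_ip_i})^2\ge1-n/(4M)$.

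For the cost used in distribution synthesis, the exact worst case is particularly simple.

\begin{proposition}[Distribution Synthesis]\label{prop:synth}
Let $n\ge2$, $M\ge1$, and $b=0$. Then $\sup_{\vt}\min_{\vp}\kl(\vp\Vert\vt)$ is the maximum of
\begin{equation}\label{eq:synth}
 \log\frac{n-1+(k+1)^{k+1}/k^k}{M}-\frac{k(k+1)}{M}\log\frac{k+1}{k}
\end{equation}
over the integers $(M-n+1)^+\le k<M$, where~\eqref{eq:synth} means $\log(n/M)$ for $k=0$. This maximum is at most $n/(eM)$. If $M\ge n$, it is at least $(n-1)/(eM)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:synth}.
\end{proof}

\begin{example}
For $n=4$ and $M=8$, the maximum is attained at $k=6$. A worst target is proportional to $(1,1,1,7^7/6^6)$, and its error is about $0.139$. For this target, the bounds of~\cite{BG} and~\cite{Pan} quoted in the introduction give about $0.498$ and $0.318$.
\end{example}

\section{Outlook}
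We have pre-allocated the same number of counts to every index. The algorithm in~\cite{GB} also accepts unequal pre-allocations. These lead to a different threshold for each index, and our proof does not cover them. A second question concerns non-uniform grids, such as floating-point or logarithmic representations. Lemma~\ref{lem:exchange} uses that sums and differences of counts are again integers, so such grids need another argument.

\appendix
\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
The function $d$ is the perspective of the convex function $h$. It is jointly convex and positively homogeneous, hence subadditive, and $d(y,y)=0$. For $y>0$, the increment
\begin{equation}
 \delta(y,k):=d(y,k+1)-d(y,k)
\end{equation}
is the slope of the chord of $h$ over $[k/y,(k+1)/y]$. We repeatedly use that such a slope is non-decreasing in both endpoints. In particular, $\delta(y,k)$ is non-decreasing in $k$, non-increasing in $y$, and at most $h'(\infty)=:\delta(0,k)$.

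Let $\vz$ be a non-negative vector of any length with $\sum_i(z_i-b)^+=R$. An \emph{allocation} is an integer vector $\vc$ of the same length with $c_i\ge b$ and $\sum_i(c_i-b)=R$. Put $F(\vz):=\min_{\vc}\sum_id(z_i,c_i)$. By~\eqref{eq:balance} and the definition of $d$,
\begin{equation}\label{eq:DeltaF}
 \Delta_f(\vt)=f(1/\nu)+F(N\vt)/N.
\end{equation}
Let $\ZZ_m$ be the set of vectors in $[b,\infty)^m$ with sum $A:=mb+R$. On $\ZZ_m$, the function $F$ is finite and continuous, and it is non-negative by subadditivity.

\begin{lemma}\label{lem:small}
Some optimal allocation has $c_i=b$ whenever $z_i\le b$. Consequently, an entry $z_i\le b$ contributes exactly $d(z_i,b)$ to $F(\vz)$, and appending entries equal to $b$ does not change $F$.
\end{lemma}
\begin{proof}
Let $\vc$ be optimal and $z_i\le b<c_i$. Since $\sum_j(c_j-b)=\sum_j(z_j-b)^+$, some index $j$ has $b\le c_j<z_j$. We claim that $\delta(z_j,c_j)\le\delta(z_i,c_i-1)$. This is clear if $z_i=0$. Otherwise $b\ge1$; the endpoints of the first chord are at most $1$ and $1+1/b$, and those of the second are at least $1$ and $1+1/b$. Moving a count from $i$ to $j$ thus preserves optimality, and finitely many such moves prove the lemma.
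\end{proof}

For $\lambda\in\mathbb{R}$, let $g(y):=\inf_{c}\,(d(y,c)-\lambda c)$, where $c$ ranges over the integers $c\ge b$. Every $\vz\in\ZZ_m$ satisfies
\begin{equation}\label{eq:dual}
 F(\vz)\ge\lambda A+\sum_ig(z_i).
\end{equation}
If each entry $c_i$ of some allocation attains $g(z_i)$, then this allocation is optimal and~\eqref{eq:dual} is an equality.

\begin{lemma}\label{lem:multiplier}
For every positive $\vz\in\ZZ_m$, equality holds in~\eqref{eq:dual} for some $\lambda$. If $h$ is strictly convex, one can take $\lambda=\delta(x,b)$ with a positive $x\in[b,b+1]$.
\end{lemma}
\begin{proof}
Let $\vc$ be optimal and $\lambda:=\min_i\delta(z_i,c_i)$. If $c_j>b$, then $\delta(z_j,c_j-1)\le\delta(z_i,c_i)$, by optimality for $i\ne j$ and by convexity for $i=j$. Thus $\delta(z_j,c_j-1)\le\lambda$, and each $c_i$ attains $g(z_i)$.

The set $\{j\colon c_j>b\}$ is not empty, and $c_i\le z_i$ outside of it. Since $\vc$ and $\vz$ have the same sum, the set contains a $j$ with $c_j\ge z_j$. Comparing chords gives
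\[
 \lambda\ge\delta(z_j,c_j-1)\ge\delta(b+1,b).
\]
There is also an $i$ with $c_i\le z_i$. For $b\ge1$, this gives $\lambda\le\delta(z_i,c_i)\le\delta(b,b)$. For $b=0$, strict convexity gives $\lambda<h'(\infty)=\lim_{x\downarrow0}\delta(x,0)$. In both cases, the intermediate value theorem provides $x$.
\end{proof}

The function $g$ oscillates and is in general neither convex nor concave. The next lemma shows that moving an entry to the threshold $x$, at the expense of any other entry, nevertheless cannot decrease the right-hand side of~\eqref{eq:dual}.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\lambda=\delta(x,b)$ with a positive $x\in[b,b+1]$. Then $g$ is convex on $[b,x]$, and for all $y_1,y_2,w\ge b$ with $y_1+y_2=x+w$,
\begin{equation}
 g(y_1)+g(y_2)\le g(x)+g(w).
\end{equation}
\end{lemma}
\begin{proof}
Write $d^\lambda(y,c):=d(y,c)-\lambda c$. The monotonicity of $\delta$ has the following consequences:
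\begin{enumerate}
\item[(a)] The infimum defining $g(y)$ is attained, because $\delta(y,c)\ge\lambda$ for large $c$.
\item[(b)] For $y\le x$ it is attained at $c=b$, so $g$ is convex on $[b,x]$. For $y=x$ it is also attained at $c=b+1$.
\item[(c)] For $y\ge x$ we have $g(y)\le d^\lambda(y,c)$ for \emph{all} integers $c\ge0$, because $\delta(y,k)\le\lambda$ for $k\le b$.
\end{enumerate}
Assume $y_1\le y_2$. If $y_2\le x$, then $y_1$ and $y_2$ lie between $w$ and $x$, and the claim follows from (b).

Now let $y_2>x$, so that $y_1<w$. Let $c$ attain $g(w)$, and put $\rho:=c/w$ and $\beta_0:=\min\{1,y_1/x\}$. For $\beta\in[0,\beta_0]$, the number $\mu:=(y_1-\beta x)/w$ lies in $[0,1]$. For $c'\in\{b,b+1\}$, we have
\begin{subequations}\label{eq:split}
\begin{align}
 \beta(x,c')+\mu(w,c)&=(y_1,c_1)\\
 (1-\beta)(x,c')+(1-\mu)(w,c)&=(y_2,c_2)
\end{align}
\end{subequations}
where $c_1:=\rho y_1+\beta(c'-\rho x)$ and $c_2:=c'+c-c_1\ge0$.

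We choose $\beta$ and $c'$ such that $c_1$ is an integer not less than $b$. For either value of $c'$, varying $\beta$ moves $c_1$ through an interval that contains $\rho y_1$. The union of these two intervals is connected, so it contains
\[
 J:=\big[\rho y_1+\beta_0(b-\rho x),\ \rho y_1+\beta_0(b+1-\rho x)\big].
\]
If $y_1\ge x$, then $J$ has length one and its left endpoint is at least $b$. If $y_1<x$, then $J=[by_1/x,(b+1)y_1/x]$, which contains $b$ because $y_1\ge b$ and $x\le b+1$. The desired choice is possible in both cases, and it makes $c_2$ an integer as well. Hence
\begin{align*}
 g(y_1)+g(y_2)&\le d^\lambda(y_1,c_1)+d^\lambda(y_2,c_2)\\
 &\le d^\lambda(x,c')+d^\lambda(w,c)=g(x)+g(w).
\end{align*}
The first step uses (c) for $y_2$. The second follows from~\eqref{eq:split}, since $d^\lambda$ is subadditive and homogeneous. The last uses (b).
\end{proof}

\begin{lemma}\label{lem:E}
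$\max_{\vz\in\ZZ_m}F(\vz)=E_m$.
\end{lemma}
\begin{proof}
We first evaluate $F$ on the two families. By convexity in $c$, the counts of equal entries may be assumed to differ by at most one. Together with Lemma~\ref{lem:small}, this gives $F=U_q$ for a flat vector.

For a peaked vector, take such an optimal allocation with $c_m$ as large as possible. Suppose that $c_i\ge b+2$ for some $i<m$. Then the first $m-1$ counts are all at least $b+1\ge x$, so $c_m\le w-1$. The chord of $\delta(w,c_m)$ then lies to the left of $1$ and that of $\delta(x,c_i-1)$ to the right, so $\delta(w,c_m)\le\delta(x,c_i-1)$; this also holds for $x=0$. A count could thus be moved from $i$ to $m$, contrary to the choice of $c_m$. Hence $F=\min_jV(x,j)$, and $E_m$ is the maximum of $F$ over the two families.

It remains to show that $F(\vz)\le E_m$ on $\ZZ_m$. By continuity we may assume that $\vz$ is positive. Adding $\varepsilon(u-1)^2/(u+1)$ to $h$ changes $F$ by at most $2\varepsilon A$ on $\ZZ_m$, so we may also assume that $h$ is strictly convex. Take $\lambda$ and $x$ from Lemma~\ref{lem:multiplier}.

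We now modify $\vz$. While two unmarked entries $y_1,y_2$ exist, do the following:
\begin{itemize}
\item If $y_1+y_2\ge x+b$, replace them by $x$ and $y_1+y_2-x$, and mark the former.
\item Otherwise, replace them by $b$ and $y_1+y_2-b$, and mark the former. Here all four numbers lie in $[b,x]$.
\end{itemize}
At the end, all entries equal $b$ or $x$, except for one unmarked entry $w$. While $w>x$ and some marked entry equals $b<x$, replace $(b,w)$ by $(x,w+b-x)$. By Lemma~\ref{lem:exchange}, none of these steps decreases $\sum_ig(z_i)$. Since~\eqref{eq:dual} was an equality for $\vz$, the final vector $\vz'\in\ZZ_m$ satisfies $F(\vz')\ge F(\vz)$.

If $w>x$, then $\vz'$ is peaked, and if $w=x$, it is flat. If $w<x$, let $q\le m-1$ be the number of entries equal to $x$. Then $R=q(x-b)+w-b<q+1$, so $R\le q$ and
\begin{equation}\label{eq:lastconvex}
 F(\vz')\le R\,d(x,b+1)+(q-R)\,d(x,b)+d(w,b).
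\end{equation}
After substituting $w=b+R-q(x-b)$, the right-hand side is convex in $x$. The condition $b\le w\le x$ confines $x$ to the interval $[b+\frac{R}{q+1},\,b+\frac Rq]$, at whose endpoints the right-hand side of~\eqref{eq:lastconvex} equals $U_{q+1}$ and $U_q$. In every case, $F(\vz')\le E_m$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:main}]
For $\nu=1$, the vectors $M\vt$ are dense in $\ZZ_n$, and the claim follows from~\eqref{eq:DeltaF} and Lemma~\ref{lem:E}.

Let $\nu>1$, so that $1\le r\le n-1$ and $0<\theta\le b$. Put $\vz:=N\vt$, and let $\tilde\vz$ consist of its entries outside $\KK$. By Lemma~\ref{lem:small},
\begin{equation}\label{eq:decomp}
 F(\vz)=\sum_{i\in\KK}d(z_i,b)+F(\tilde\vz).
\end{equation}
Since $\vz$ is positive,~\eqref{eq:balance} gives $|\KK|b>M-N$, i.e., $|\KK|\ge r$. Padding $\tilde\vz$ with entries $b$ to length $n-r$ shows that $F(\tilde\vz)\le E_{n-r}$.

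The sum in~\eqref{eq:decomp} is convex on the polytope given by $0\le z_i\le b$ and $\sum_{i\in\KK}(b-z_i)=M-N$. A vertex of this polytope has at most one entry in $(0,b)$. It therefore consists of $r-1$ zeros, one entry $\theta$, and entries $b$. Hence the sum is at most $B$, which proves the upper bound.

Conversely, take a maximizer of $F$ on $\ZZ_{n-r}$ and append $r-1$ entries $\varepsilon$ and one entry $\theta-(r-1)\varepsilon$. For small $\varepsilon>0$, the resulting vector $\vz$ is positive, has sum $N$, and satisfies $\sum_i(z_i-b)^+=R$. Thus $\vz/N$ is a target with parameter $\nu$. By Lemma~\ref{lem:small}, $F(\vz)\to B+E_{n-r}$ as $\varepsilon\to0$.
\end{proof}

To verify Remark~\ref{rem:inactive}, let $\vz=M\vt\in\ZZ_n$ and suppose that an unconstrained optimum has $c_i<b$. Some $j$ then has $c_j>z_j\ge b$. The chord of $\delta(z_i,c_i)$ has endpoints at most $1-1/b$ and $1$, and that of $\delta(z_j,c_j-1)$ has endpoints at least $1-1/b$ and $1$. A count can thus be moved from $j$ to $i$ without increasing the cost. Repeating this makes all counts at least $b$.

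\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
Let $\vz=N\vt$. Since $Mt_i^*=\max\{z_i,b\}$, equations~\eqref{eq:DeltaF} and~\eqref{eq:decomp} give
\begin{equation}\label{eq:pyth}
 \Delta_f(\vt)-\kl_f(\vt^*\Vert\vt)=F(\tilde\vz)/N\ge0.
\end{equation}
Subadditivity and $d(k-b,k-b)=0$ imply
\begin{equation}\label{eq:shift}
 d(k+u,k+v)\le d(b+u,b+v)
\end{equation}
for $k\ge b$ and $u,v\in[0,1]$. Write an entry of $\tilde\vz$ as $y=k+u$ with $k=\lfloor y\rfloor$. Averaging over the counts $k$ and $k+1$, as in unbiased randomized rounding, yields
\begin{align*}
 g(y)+\lambda y&\le(1-u)\,d(y,k)+u\,d(y,k+1)\\
 &\le\phi(b+u)\le C.
\end{align*}
Summing over the entries, with $\lambda$ from Lemma~\ref{lem:multiplier}, gives $F(\tilde\vz)\le C(n-|\KK|)$. This proves~\eqref{eq:linear}.

For optimality, choose integers $1\le R<q$ and let $\tilde\vz$ have $q$ entries $b+R/q$, with sum $A$. If $\nu>1$, append $s$ entries equal to $((A+sb)/\nu-A)/s$, a number that lies in $(0,b)$ for large $s$. If $\nu=1$, put $s=0$. After normalization, this is a target with parameter $\nu$ for $M=A+sb$, and~\eqref{eq:pyth} equals $\phi(b+R/q)(n-|\KK|)/N$. The claim follows because $\phi$ is continuous on $(b,b+1]$. \qed

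\subsection{Proof of Proposition~\ref{prop:renyi}}\label{app:renyi}
Let $f=f_\alpha$ and, for now, $\nu=1$, so that $d=d_\alpha$. Since $f_\alpha'(u)=(1-u^{-\alpha})/\alpha$, integration gives
\begin{equation}\label{eq:deltaalpha}
 \delta(y,k)=f_\alpha'(\ell_k/y).
\end{equation}
In particular, $\sigma_k=d(\ell_k,k)=d(\ell_k,k+1)$. On $[k,k+1]$, the function $d(\cdot,k)$ increases and $d(\cdot,k+1)$ decreases, so $\sigma_k$ is the maximum of their minimum. By~\eqref{eq:shift}, $\sigma_k\le\sigma_b$ for $k\ge b$.

For $c\in\{b,b+1\}$, the equation $\sigma_b=d(\ell_b,c)$ can be written as
\[
 \ell_b+\alpha\sigma_b-c=\ell_b\,\frac{(c/\ell_b)^{1-\alpha}-1}{\alpha-1}.
\]
The right-hand side has the sign of $\ell_b-c$. Hence
\begin{equation}\label{eq:between}
 b<\ell_b+\alpha\sigma_b<b+1
\end{equation}
which implies $\gamma_\alpha<1$. Finally, let $G=G_\alpha(\vt,\vp)$. Inserting $\sum_it_i^\alpha p_i^{1-\alpha}=(1-\alpha G)^{1-\alpha}$ shows that, for every $L>0$,
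\begin{equation}\label{eq:identity}
 \sum_id(Lt_i,Mp_i)=MG+d\big(L,M(1-\alpha G)\big)\ge MG.
\end{equation}

For these costs, the search over $x$ in~\eqref{eq:E} is finite:

\begin{lemma}\label{lem:ties}
For $b+(R-n+1)^+\le k<b+R$, let $\vz^{(k)}$ be the multiple of $(\ell_b,\dots,\ell_b,\ell_k)$ with sum $M$. If $\vz^{(k)}\in\ZZ_n$, an optimal allocation gives $k$ counts to its last entry and $b$ or $b+1$ to the others. Moreover, $E_n$ is the largest of $0$, the numbers $U_q$ with $R\le q\le n$, and the numbers $F(\vz^{(k)})$ with $\vz^{(k)}\in\ZZ_n$.
\end{lemma}
\begin{proof}
The allocation exists because $1\le b+R-k\le n-1$. Write $\vz^{(k)}=(x,\dots,x,w)$. By~\eqref{eq:deltaalpha}, $\delta(x,b)=\delta(w,k)$. With this value as $\lambda$, each count attains $g$, so the allocation is optimal.

For a peaked vector with $x>0$, we have
\[
 V(x,j+1)-V(x,j)=\delta(x,b)-\delta(w,k)
\]
where $k=b+R-j-1$. This difference increases with $j$, and by~\eqref{eq:deltaalpha} it vanishes only at $\vz^{(k)}$. Between consecutive such points, the minimizing $j$ is constant, so $\min_jV(x,j)$ is convex in $x$. Its maximum is therefore attained at some $\vz^{(k)}$ or at an endpoint of~\eqref{eq:xrange}. At an endpoint, the vector is either integer, with $F=0$, or flat.
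\end{proof}

\begin{proof}[Proof of Statement 1)]
It suffices to check~\eqref{eq:G} for the vectors in Lemma~\ref{lem:ties}. For $\vz^{(k)}$, we use~\eqref{eq:identity} with $L=(n-1)\ell_b+\ell_k$ and obtain $MG\le(n-1)\sigma_b+\sigma_k\le n\sigma_b$.

For a flat vector, consider first the uniform distribution on $q$ points with precision $A=qb+R$. Its optimal counts are $b$ or $b+1$. Using~\eqref{eq:identity} with $A$ in place of $M$ and $L=q\ell_b$ gives $G\le\sigma_bq/A\le\sigma_bn/M$. The $f_\alpha$-divergence of this instance is $U_q/A\ge U_q/M$. Since $G_\alpha$ increases with the $f_\alpha$-divergence, the bound holds for the flat vector too.

Now let $M\ge(b+1)n$. Put $G^\circ:=(n-1)\sigma_b/M$ and $L:=M(1-\alpha G^\circ)$, and define $\vt$ by
\[
 L\vt=(\ell_b,\dots,\ell_b,y),\qquad y:=M-(n-1)(\ell_b+\alpha\sigma_b).
\]
By~\eqref{eq:between}, $y\ge b+1>\ell_b$, so $L>0$ and $\vt$ is a positive distribution. Also by~\eqref{eq:between},
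\[
 bL\le bM+b(n-1)(\ell_b-b)\le M\ell_b
\]
so $t_i\ge b/M$ for all $i$. For every allocation, the left-hand side of~\eqref{eq:identity} is at least $(n-1)\sigma_b=MG^\circ$, because $\sigma_b$ is the minimum of $d(\ell_b,c)$ over the integers $c\ge b$. The middle expression in~\eqref{eq:identity} equals $MG^\circ$ at $G=G^\circ$. It is strictly increasing in $G$, with derivative $M\big(L/(M(1-\alpha G))\big)^{\alpha}$. Hence $G\ge G^\circ$.
\end{proof}

\begin{proof}[Proof of Statement 2)]
Let $b=1$, let $\nu$ be admissible, and put $\vz=N\vt$. The $m:=n-|\KK|$ entries outside $\KK$ form a vector $\tilde\vz$ with sum $A=m+R\le N$. Thus $m/A\le1-R/N=\eta$. By Statement~1), or trivially if $m=1$, there is an allocation $\tilde\vc$ with
\[
 D_\alpha(\tilde\vz/A\,\Vert\,\tilde\vc/A)\le-\log(1-\gamma_\alpha\eta).
\]
Extend it by one count for each index in $\KK$. The number $e^{D_\alpha(\vt\Vert\vp)}$ is the $\vt$-weighted power mean, with exponent $\alpha-1$, of the ratios $t_i/p_i=\nu z_i/c_i$. On $\KK$, these ratios are less than $\nu$. Outside $\KK$, their power mean is at most $\nu/(1-\gamma_\alpha\eta)$. The overall mean does not exceed the larger of these two values, which proves~\eqref{eq:renyi}.

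For the limit, let $m=n-r$ and $A=m+R$. Then $A\ge2m$, $0\le N-A\le1$, and $m/A\to\eta$. By Statement~1), there is a $\tilde\vz\in\ZZ_m$ such that the optimal R\'enyi divergence $\tilde D$ of $\tilde\vz/A$ at precision $A$ tends to $-\log(1-\gamma_\alpha\eta)$. This settles $\nu=1$.

For $\nu>1$, append small entries as in the proof of~\eqref{eq:main}. By Lemma~\ref{lem:small}, they receive one count each. As $\varepsilon\to0$, the optimal error therefore tends to
\[
 \log\nu+\frac1{\alpha-1}\log\frac{\theta^\alpha+Ae^{(\alpha-1)\tilde D}}{N}
\]
or, for $\alpha=1$, to $\log\nu+(\theta\log\theta+A\tilde D)/N$. Since $0<\theta\le1$, $N\to\infty$, and $A/N\to1$, both expressions converge to the right-hand side of~\eqref{eq:renyi}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:synth}}\label{app:synth}
Apply Lemma~\ref{lem:ties} with $\alpha=b=0$ and $R=M$. Here $e\ell_k=(k+1)^{k+1}/k^k$ and $e\ell_0=1$, and every $\vz^{(k)}$ lies in $\ZZ_n$. The corresponding target is $(1,\dots,1,e\ell_k)/Z$ with $Z=n-1+e\ell_k$. An optimal allocation gives $k$ counts to the last entry and one count each to $M-k$ others. Its cost is
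\[
 \log\frac ZM+\frac kM\log\frac{k}{e\ell_k}
\]
which equals~\eqref{eq:synth}. The flat vectors have error $U_q/M=\log(q/M)\le\log(n/M)$. This can be positive only if $n>M$, and then it is at most the term for $k=0$. The two estimates follow from Statement~1) of Proposition~\ref{prop:renyi}, since $\sigma_0=1/e$. \qed

\end{document}
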